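\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Short Optimality Proofs for Task-Directed Spectral Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A tomography experiment must divide a whole number of shots among its
measurement settings. Hay and Sharon studied this choice for a local
task-variance surrogate, with prior precision diagonal in the task
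eigenbasis. They showed that an eigenvector probe is the best single probe for
its own coordinate and that greedy allocation over these probes is exactly
optimal. They also showed that, with common per-shot information and all
positive task directions retained, arbitrary probe directions gain only
\(O(B^{-3})\) at large budget \(B\). We give a simpler, self-contained proof
of these three results. The main step is one inequality comparing the greedy
allocation with any real allocation. Its right-hand side is a nonnegative
combination of terms \(t(1-t)\). These are nonpositive at integers, which
gives exact optimality, and never exceed \(1/4\), which gives the rate. No
rounded design or water-filling argument is needed. The resulting gap bounds
are four times smaller than the original ones and hold under a weaker budget
condition.
\end{abstract}

\section{Introduction}

Local tomography starts from a calibrated state model and asks for a specified
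function of a nearby unknown state. In the design of Hay and Sharon
\cite{hay_sharon}, each shot tests fidelity with a probe state, and all probes
and shot counts are chosen in advance. The probes point along generalized
eigenvectors of a task metric. The shots are assigned one at a time, each to
the probe that most reduces a local surrogate for the task variance. Our
question is how little is needed to prove that this design is optimal.

Three theorems support the design, all for prior precision diagonal in the
eigenbasis. The central one states that the greedy counts solve the integer
allocation problem exactly \cite[Theorem 3.12]{hay_sharon}. It is preceded by
the coordinatewise optimality of eigenvector probes
\cite[Theorem 3.6]{hay_sharon}. It is followed by large-budget bounds on the
gain from arbitrary directions, for common per-shot information and with all
positive task directions retained \cite[Theorem 3.15]{hay_sharon}. The
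original proofs are separate. Probe location is settled by inverting a
rank-one update and maximizing a rational function. Exact allocation is
settled by telescoping the objective and selecting the largest gains. For the
gap bounds, a second integer design is built by rounding the water-filling
solution, and its risk is expanded to second order.

We use only the greedy design \(n\). Let \(\Psi_r\) be the surrogate,
\(\alpha_j\) the prior precisions, \(\nu_j\) the per-shot information, and
\(\mu\) the largest gain available from one further shot. A short calculation
shows that every nonnegative real allocation \(s\) of the same budget satisfies
\[
\Psi_r(n)-\Psi_r(s)
\le
\mu\sum_{j=1}^r\frac{\nu_j\,t_j(1-t_j)}{\alpha_j+\nu_js_j},
\qquad t_j=|s_j-n_j|.
\]
Integer \(s\) gives the allocation theorem, and one explicit real \(s\) gives
the gap bounds. Arbitrary directions enter through the standard inequality
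\((P^{-1})_{jj}\ge1/P_{jj}\). Hay and Sharon use it for their gap theorem, and
we keep that step. We observe that it also settles probe location in one line.

Greedy allocation for separable convex costs is classical. The threshold
property that starts our proof, and its use as a Lagrange multiplier against
integer competitors, go back to Gross \cite{gross} and Fox \cite{fox}; see
\cite{ibaraki_katoh}. The property is also noted as a certificate in
\cite[Remark 3.13]{hay_sharon}. For reciprocal costs without a prior, Wright
\cite{wright} identified exact integer allocation with Huntington--Hill
apportionment. What we add to the threshold argument is an explicit remainder
that makes it valid against real competitors. Second-order efficiency losses
are familiar from the rounding of approximate designs
\cite{pukelsheim_rieder}, \cite[Chapter 12]{pukelsheim}. The closest formula
we know is \cite[Theorem 2]{khanpour}, where terms \(x(1-x)\) in the
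fractional parts of a stationary bit allocation bound the loss from
largest-remainder rounding. That bound uses a smoothness constant and does not
give integer optimality. For criteria depending only on the eigenvalues of the
information matrix, the arbitrary-direction problem is treated in
\cite{kleywegt}.

This note makes three contributions.
\begin{enumerate}
\item We prove the comparison inequality
(Proposition~\ref{prop:comparison}) and deduce from it both exact greedy
optimality and the large-budget gap bounds
(Theorems~\ref{thm:greedy} and~\ref{thm:cost}).
\item We prove coordinatewise optimality, including its equality case, without
computing an inverse (Theorem~\ref{thm:probe}).
\item We lower the constant in the gap bounds from \(2\) to \(1/2\) under a
weaker budget condition, and show that the best universal constant as
\(B\to\infty\) is \(1/4\) (Section~\ref{sec:example}).
\end{enumerate}
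No result from the literature is assumed in the proofs. As in
\cite{hay_sharon}, the theorems concern the local surrogate and not the global
Bayes risk.

\section{Task Coordinates and Probe Information}
\label{sec:model}

This section recalls the model of \cite{hay_sharon} and rederives the
information carried by one shot. Its only role is to identify the matrices
optimized in Section~\ref{sec:design}.

\subsection{The task eigenbasis}

Let \(\theta\mapsto\psi(\theta)\) be a differentiable family of unit vectors
in a finite-dimensional complex Hilbert space, with \(\theta\in\R^d\) near a
centre \(\theta_0\). Put \(\psi_0=\psi(\theta_0)\). For \(w\in\R^d\), let
\(u_w\) be the component orthogonal to \(\psi_0\) of the derivative of
\(\psi\) at \(\theta_0\) along \(w\). The pullback Fubini--Study metric is
defined by \(w^TGw'=\operatorname{Re}\ip{u_w}{u_{w'}}\) and is assumed
positive definite. Given a task metric \(Q\succeq0\), choose a basis with
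\[
Qv_j=\lambda_jGv_j,
\qquad v_i^TGv_j=\delta_{ij},
\qquad \lambda_1\ge\cdots\ge\lambda_d\ge0.
\]
In the coordinates \(\theta=\theta_0+\sum_jb_jv_j\), the two metrics become
\(I\) and \(\widetilde Q=\diag(\lambda_1,\ldots,\lambda_d)\).

\subsection{From probes to local precision}

A \(G\)-unit direction \(w=\sum_jc_jv_j\) has \(c^Tc=1\). Its probe at radius
\(0<\rho<\pi/2\) is \(\phi=\cos\rho\,\psi_0+\sin\rho\,u_w\). A shot succeeds
with probability \(q=h(F)\), where \(F=|\ip{\phi}{\psi(\theta)}|^2\). We assume
that the readout map satisfies \(0<h(\cos^2\rho)<1\) and
\(h'(\cos^2\rho)\ne0\).

By normalization, \(\partial_{b_j}\psi=i\gamma_j\psi_0+u_{v_j}\) at the centre,
with \(\gamma_j\) real. There, \(F=\cos^2\rho\) and
\[
\partial_{b_j}F
=2\cos\rho\,\operatorname{Re}\ip{\phi}{i\gamma_j\psi_0+u_{v_j}}
=\sin(2\rho)\,c_j.
\]
The Fisher information of this Bernoulli trial at the centre is therefore
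\[
\frac{\nabla q\,\nabla q^T}{q(1-q)}=\nu_\rho\,cc^T,
\qquad
\nu_\rho=\frac{h'(\cos^2\rho)^2\sin^2(2\rho)}
{h(\cos^2\rho)\{1-h(\cos^2\rho)\}}>0.
\]

\begin{definition}[Local precision and surrogate]
\label{def:surrogate}
Fix a prior precision \(\Lambda_0=\diag(\alpha_1,\ldots,\alpha_d)\) in the
\(b\)-coordinates, with every \(\alpha_j>0\). The local precision \(P\) of a
batch is \(\Lambda_0\) plus the sum of the information matrices of its shots.
The local variance of \(b_j\) is \((P^{-1})_{jj}\), and the task-variance
surrogate is \(\Tr(\widetilde QP^{-1})\).
\end{definition}

\section{Optimality of the Spectral Design}
\label{sec:design}

Section~\ref{sec:model} reduces the design to a choice of rank-one updates of
a diagonal matrix. We first place a single probe, then divide the budget among
the eigenvector probes, and finally compare the result with arbitrary
directions.

\subsection{Placement of a single probe}

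For every positive definite \(P\), the Cauchy--Schwarz inequality for
\(P^{1/2}e_j\) and \(P^{-1/2}e_j\) gives
\begin{equation}
(P^{-1})_{jj}\ge\frac1{P_{jj}}.
\label{eq:diagonal}
\end{equation}
This already identifies the best probe for each coordinate.

\begin{theorem}[Best probe for one coordinate]
\label{thm:probe}
Take \(N\ge1\) shots in a \(G\)-unit direction \(w=\sum_kc_kv_k\). Set
\(\tau=N\nu_\rho\), \(P=\Lambda_0+\tau cc^T\), and
\(V_j(w)=(P^{-1})_{jj}\). Then
\[
V_j(w)\ge\frac1{\alpha_j+\tau},
\]
and equality holds exactly for \(w=\pm v_j\). Explicitly,
\[
V_j(w)=\frac1{\alpha_j}
-\frac{\tau c_j^2/\alpha_j^2}{1+\tau\sum_kc_k^2/\alpha_k}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:diagonal},
\(V_j(w)\ge1/(\alpha_j+\tau c_j^2)\ge1/(\alpha_j+\tau)\). Equality forces
\(c_j^2=1\), that is, \(w=\pm v_j\). In that case \(P\) is diagonal and
equality holds.

The explicit value is not needed for optimality, but it belongs to the
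original statement. Put \(x=P^{-1}e_j\), so that
\(\alpha_kx_k=\delta_{jk}-\tau c_k\,c^Tx\). Multiplying by \(c_k/\alpha_k\)
and summing gives \(c^Tx=(c_j/\alpha_j)/(1+\tau\sum_kc_k^2/\alpha_k)\). The
equation with \(k=j\) now gives the stated value of \(x_j=V_j(w)\).
\end{proof}

\subsection{One comparison for integer and real allocations}

We now restrict the probes to \(v_1,\ldots,v_r\), so that the local precision
is diagonal. It is useful to allow real shot counts from the start.

\begin{definition}[Allocations and gains]
\label{def:allocation}
Fix \(1\le r\le d\), an integer budget \(B\ge0\), and per-shot information
\(\nu_j>0\) for probe \(v_j\). An allocation is a vector \(s\in\R^r\) with
\(s_j\ge0\) and \(\sum_js_j=B\). With \(p_j(x)=\alpha_j+\nu_jx\), its surrogate
is
\[
\Psi_r(s)=\sum_{j=1}^r\frac{\lambda_j}{p_j(s_j)}
+\sum_{j=r+1}^d\frac{\lambda_j}{\alpha_j}.
\]
The gain from giving probe \(j\) a further shot when it already has \(k\) is
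\[
\Delta_j(k)=\frac{\lambda_j}{p_j(k)}-\frac{\lambda_j}{p_j(k+1)}
=\frac{\lambda_j\nu_j}{p_j(k)\,p_j(k+1)},
\]
which is nonnegative and nonincreasing in \(k\ge0\).
\end{definition}

\begin{algorithm}[Greedy allocation \cite{hay_sharon}]
\label{alg:greedy}
Start from \(n=0\). Repeat \(B\) times: choose an index \(j\le r\) maximizing
\(\Delta_j(n_j)\), with any rule for ties, and increase \(n_j\) by one.
\end{algorithm}

From now on, \(n\) denotes the output and
\(\mu=\max_{j\le r}\Delta_j(n_j)\ge0\). When probe \(j\) received its last
shot, its gain was the largest available, and no gain has increased since.
Hence
\begin{equation}
\Delta_j(n_j)\le\mu,
\qquad\text{and}\qquad
\mu\le\Delta_j(n_j-1)\quad\text{if }n_j\ge1.
\label{eq:threshold}
\end{equation}
The next proposition is the main step.

\begin{proposition}[Comparison inequality]
\label{prop:comparison}
For every allocation \(s\), with \(t_j=|s_j-n_j|\),
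\begin{equation}
\Psi_r(n)-\Psi_r(s)
\le\mu\sum_{j=1}^r\frac{\nu_j\,t_j(1-t_j)}{p_j(s_j)}.
\label{eq:comparison}
\end{equation}
\end{proposition}

\begin{proof}
Fix \(j\). Let \(\varepsilon=1\) if \(s_j\ge n_j\) and \(\varepsilon=-1\)
otherwise, so that \(s_j-n_j=\varepsilon t_j\). In the second case
\(n_j\ge1\). In both cases, \eqref{eq:threshold} gives
\[
\frac{\varepsilon\lambda_j\nu_j}{p_j(n_j)}
\le\varepsilon\mu\,p_j(n_j+\varepsilon)
=\varepsilon\mu\,p_j(s_j)+\mu\nu_j(1-t_j).
\]
Multiplying by \(t_j/p_j(s_j)\) yields
\[
\frac{\lambda_j}{p_j(n_j)}-\frac{\lambda_j}{p_j(s_j)}
\le\mu(s_j-n_j)+\mu\,\frac{\nu_j\,t_j(1-t_j)}{p_j(s_j)}.
\]
Sum over \(j\) and use \(\sum_js_j=\sum_jn_j\).
\end{proof}

\begin{theorem}[Exactness of greedy allocation]
\label{thm:greedy}
The output of Algorithm~\ref{alg:greedy} minimizes \(\Psi_r\) over all integer
allocations in Definition~\ref{def:allocation}.
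\end{theorem}

\begin{proof}
For integer \(s\), every \(t_j\) in \eqref{eq:comparison} is an integer, so
\(t_j(1-t_j)\le0\).
\end{proof}

\subsection{The gap to arbitrary directions}

It remains to apply the same comparison to a real allocation. As in
\cite[Section 3.4]{hay_sharon}, suppose from here on that every direction has
the same per-shot information \(\nu\), and that \(\lambda_1,\ldots,\lambda_r\)
are exactly the positive task eigenvalues. Let \(\Psi_{\rm spec}(B)\) and
\(\Psi_{\rm frac}(B)\) be the minima of \(\Psi_r\) over integer and real
allocations, respectively. Writing directions in the task coordinates, let
\[
\Psi_{\rm all}(B)
=\min_{\substack{w_1,\ldots,w_B\in\R^d\\ \|w_\ell\|_2=1}}
\Tr\Biggl[\widetilde Q
\Bigl(\Lambda_0+\nu\sum_{\ell=1}^Bw_\ell w_\ell^T\Bigr)^{-1}\Biggr].
\]
The bounds involve the quantities
\[
L=\sum_{j=1}^r\sqrt{\lambda_j},\qquad
H=\sum_{j=1}^r\frac1{\sqrt{\lambda_j}},\qquad
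\alpha_\Sigma=\sum_{j=1}^r\alpha_j,\qquad
c_B=\frac{\nu B+\alpha_\Sigma}{L}.
\]

\begin{theorem}[Cost of using only eigenvector probes]
\label{thm:cost}
For all integers \(B\ge0\),
\begin{equation}
\Psi_{\rm frac}(B)\le\Psi_{\rm all}(B)\le\Psi_{\rm spec}(B).
\label{eq:chain}
\end{equation}
If, in addition,
\begin{equation}
c_B\sqrt{\lambda_j}\ge\max\{\alpha_j,2\nu\}
\qquad(1\le j\le r),
\label{eq:budget}
\end{equation}
then
\[
0\le\Psi_{\rm spec}(B)-\Psi_{\rm all}(B)
\le\frac{\nu^2L^3H}{2(\nu B+\alpha_\Sigma)^3},
\qquad
1\le\frac{\Psi_{\rm spec}(B)}{\Psi_{\rm all}(B)}
\le1+\frac{\nu^2LH}{2(\nu B+\alpha_\Sigma)^2}.
\]
For fixed \(\lambda_j\), \(\alpha_j\), and \(\nu\), the absolute gap is thus
\(O(B^{-3})\) and the relative gap is \(O(B^{-2})\).
\end{theorem}

\begin{proof}
Given unit vectors \(w_\ell\), put \(s_j=\sum_\ell(e_j^Tw_\ell)^2\) for
\(j\le r\). Then \(\sum_js_j\le B\), and the local precision has
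\(P_{jj}=p_j(s_j)\). By \eqref{eq:diagonal},
\(\Tr(\widetilde QP^{-1})\ge\sum_j\lambda_j/p_j(s_j)\ge\Psi_{\rm frac}(B)\),
since spending any unused budget only lowers the sum. Eigenvector probes are
among the allowed directions, so \eqref{eq:chain} follows.

Now assume \eqref{eq:budget}. The three values agree at \(B=0\), so let
\(B\ge1\). Define \(s^\star\) by \(p_j(s_j^\star)=c_B\sqrt{\lambda_j}\). It is
an allocation by \eqref{eq:budget} and the definition of \(c_B\). For every
allocation \(s\), Cauchy--Schwarz gives
\(L^2\le\Psi_r(s)\sum_jp_j(s_j)=\Psi_r(s)\,c_BL\). Hence
\(\Psi_{\rm frac}(B)=\Psi_r(s^\star)=L/c_B\).

The probes with \(n_i\ge1\) hold all \(B\) shots, so one of them has
\(n_i\ge s_i^\star\). For this probe,
\(x:=p_i(n_i)\ge c_B\sqrt{\lambda_i}\ge2\nu\), and \eqref{eq:threshold} gives
\begin{equation}
\mu\le\frac{\lambda_i\nu}{x(x-\nu)}
\le\frac{2\lambda_i\nu}{x^2}\le\frac{2\nu}{c_B^2}.
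\label{eq:mu}
\end{equation}
Apply \eqref{eq:comparison} to \(s^\star\) and use \(t(1-t)\le1/4\):
\begin{equation}
\Psi_{\rm spec}(B)-\Psi_{\rm all}(B)
\le\Psi_r(n)-\Psi_r(s^\star)
\le\frac{\mu\nu H}{4c_B}
\le\frac{\nu^2H}{2c_B^3}.
\label{eq:gap}
\end{equation}
This is the absolute bound. Dividing by \(\Psi_{\rm all}(B)\ge L/c_B\) gives
the relative one.
\end{proof}

\begin{remark}[Relation to the original statements]
Theorems~\ref{thm:probe} and~\ref{thm:greedy} are Theorems 3.6 and 3.12 of
\cite{hay_sharon}. The latter includes unequal \(\alpha_j\) and \(\nu_j\), zero
task weights, and every budget. Theorem 3.15 there assumes
\(c_B\sqrt{\lambda_j}\ge\max\{\alpha_j+\nu,2\nu\}\), which implies
\eqref{eq:budget}, and has the constant \(2\) where both of our bounds have
\(1/2\). It therefore follows from Theorem~\ref{thm:cost}.
\end{remark}

\begin{remark}[A certificate without the budget condition]
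A term of \eqref{eq:comparison} can be positive only if \(t_j<1\), and then
\(s_j\ge\max\{n_j-1,0\}\). Together with \eqref{eq:chain}, this gives, for
every \(B\),
\[
\Psi_{\rm spec}(B)-\Psi_{\rm all}(B)
\le\frac{\mu\nu}{4}\sum_{j=1}^r\frac1{\alpha_j+\nu\max\{n_j-1,0\}}.
\]
The right-hand side is read off from the greedy output. It applies when some
retained probes receive no shots, as in the Schmidt-spectrum experiments of
\cite{hay_sharon}.
\end{remark}

\section{Sharpness of the Comparison}
\label{sec:example}

Having proved the gap bounds, we check how much the argument loses. Using
\(x-\nu\ge\sqrt{\lambda_i}\,(c_B-\nu/\sqrt{\lambda_r})\) in \eqref{eq:mu},
instead of \(x-\nu\ge x/2\), turns \eqref{eq:gap} into
\begin{equation}
\Psi_{\rm spec}(B)-\Psi_{\rm all}(B)
\le\frac{\nu^2H}{4c_B^2\,(c_B-\nu/\sqrt{\lambda_r})}
=\Bigl(\frac14+O(B^{-1})\Bigr)\frac{\nu^2H}{c_B^3},
\label{eq:sharp}
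\end{equation}
still under \eqref{eq:budget} and for fixed \(\lambda_j\), \(\alpha_j\), and
\(\nu\).

For a matching example, take \(d=r=2\), \(\lambda_j=\alpha_j=\nu=1\), and odd
\(B\ge3\). Then \(L=H=2\), \(c_B=1+B/2\), and \eqref{eq:budget} holds. The
standard tight frame \(w_\ell=(\cos(\pi\ell/B),\sin(\pi\ell/B))^T\),
\(1\le\ell\le B\), has \(\sum_\ell w_\ell w_\ell^T=(B/2)I\). Thus
\(\Psi_{\rm all}(B)=\Psi_{\rm frac}(B)=2/c_B\). The greedy counts are
\((B\pm1)/2\), so
\[
\Psi_{\rm spec}(B)-\Psi_{\rm all}(B)
=\frac1{c_B+\frac12}+\frac1{c_B-\frac12}-\frac2{c_B}
=\frac{H}{4c_B\,(c_B^2-\frac14)}.
\]
The order \(B^{-3}\) and the constant \(1/4\) in \eqref{eq:sharp} therefore
cannot be improved in general. In this example \(\mu=1/(c_B^2-\frac14)\), and
\(t_1=t_2=\frac12\) at \(s^\star\), so \eqref{eq:comparison} itself holds with
equality.

\end{document}
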